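# How Many Collaborators Does Bayesian Optimization Need? A Phase Diagram for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An agent with $T$ noisy experiments is helped by $N$ collaborators with $\tau$ experiments each. Their objectives are drawn independently from an unknown, arbitrary population on the unit ball of a reproducing kernel Hilbert space, and the noise is Gaussian. No protocol can outperform a lone agent who knows the population. We ask how large $N$ must be to come within $1/T$ of that agent's optimality gap for every population. For a Matérn kernel with fixed smoothness $\nu$ and dimension $D$, we determine $\log N$ up to polylogarithmic factors in $T$. With $a=D/(2\nu+2D)$, it is $T^a$ for $\tau\ge T$, it is $T^{1-a}/\tau^{1-2a}$ for $\sqrt T\le\tau\le T$, and it stays at $\sqrt T$ down to $\tau\approx T^a$. Below that budget, again up to logarithms, no finite $N$ suffices. The lower bounds allow full exchange of raw data. The matching protocol takes one bit from each collaborator and extends to general kernels, but it is not computationally efficient.

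**KEYWORDS**

Collaborative Bayesian optimization; Empirical Bayes; Heterogeneity; Lower bounds

## 1. Introduction

Bayesian optimization (BO) searches for the best design of an expensive, noisy process through a short sequence of experiments. When many laboratories or factories tune related processes, each hopes to profit from the work of the others. Chen et al. (2025) gave a general way to do so, in which an agent conditions its Gaussian process (GP) on designs borrowed from its peers. They prove a regret bound of $\tilde{\mathcal O}(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain, without restricting how the objectives differ. This bound does not improve with the number of agents. Their simulations, which draw objectives independently from a common population, do improve, by shrinking increments.

How far can such a guarantee be improved, and how many collaborators does the improvement take? For some populations nothing can be gained. If each objective has one narrow peak at an independent uniform location, peers have nothing to teach. The question should therefore be asked population by population. The most that collaboration can deliver is knowledge of the population, so the best policy that has this knowledge is a *ceiling* for every protocol.

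The answer also depends on the collaborators' budgets. Chen et al. propose learning from historical databases and from agents on other schedules, whose campaigns may be short. For instance, a manufacturer planning $T$ trials on a new machine might consult many workshops that can each afford only $\tau$ trials. Can numbers make up for short campaigns?

**Contributions:** Our results concern independent objectives from a common population, a known kernel, Gaussian noise and large $T$.

(a) *Lower bounds:* For Matérn kernels and any protocol with too few collaborators, we construct a population whose ceiling is an optimality gap of at most $T^{-3}$. The protocol nevertheless remains at the single-agent worst-case rate $T^{-\nu/(2\nu+D)}$.

(b) *Algorithm:* For every continuous kernel on a compact space, we give a protocol that comes within $1/T$ of the ceiling once $N$ and $\tau$ exceed explicit thresholds. Each collaborator runs prescribed experiments and reports one bit.

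(c) *Phase diagram:* For Matérn kernels the bounds match. Write $a=D/(2\nu+2D)$ and let $N^*$ be the number of collaborators needed. Up to polylogarithmic factors in $T$:

| Collaborator's budget | $\log N^*$ |
|---|---|
| $\tau\ll T^a$ | $\infty$ |
| $T^a\ll\tau\le\sqrt T$ | $\sqrt T$ |
| $\sqrt T\le\tau\le T$ | $T^{1-a}/\tau^{1-2a}$ |
| $T\le\tau\le\infty$ | $T^a$ |

## 2. Related Work

Federated BO was introduced by Dai, Low, and Jaillet (2020). Like Chen et al. (2025), recent analyses establish sublinear regret (Chang et al. 2026) or recover the leading-order rate of single-agent GP-UCB (Wei, Li, and Wang 2026). They do not compare with the best policy for the population.

That comparison comes from empirical Bayes (Robbins 1956) and meta-learning. Wang, Kim, and Kaelbling (2018) study BO when the population is itself a GP. Two works are closest to our question:

- Rimon, Tamar, and Adler (2022) approach the Bayes-optimal policy using fully observed training tasks. Their main bound assumes a smooth density on a finite-dimensional parameter space and is exponential in that dimension.
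- Kwon et al. (2022) observe only bandit episodes, as we do. With $M$ types, $A$ arms and horizon $T$, they use $\mathrm{poly}(A)+\mathrm{poly}(M,T)^{\min(M,T)}$ episodes. This is exponential in $T$ when the types are unrestricted.

On the unit ball of a kernel space with a polynomial-size net, our exponent is at most $\tilde{\mathcal O}(\sqrt T)$. We know of no earlier matching bounds for kernel classes, or for their dependence on the collaborators' budget.

Several of our tools are borrowed. The hidden peak is the construction of Scarlett, Bogunovic, and Cevher (2017). Encoding the location of a good option in other observations is a known obstacle to learning adaptive search policies (Chawla et al. 2020). We combine it with parity secret sharing and with moment matching, which is standard for mixtures (Wu and Yang 2020). The upper bound uses Fourier deconvolution (Fan 1991), GP mixtures of likelihoods (Seeger, Kakade, and Foster 2008; Chowdhury and Gopalan 2017), and ridge leverage sampling (Alaoui and Mahoney 2015). The step we believe to be new is Lemma 7, which chains GP marginal likelihoods to remove high frequencies from the law of an adaptive experiment.

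## 3. Setup and Notation

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$, with $k(x,x)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space, $\mathcal F$ for the unit ball, and $\phi(x)=k(\cdot,x)$. A *population* is a probability distribution $P$ on $\mathcal F$.

**Assumption 1.** The objectives $f_0,\dots,f_N$ are independent draws from an unknown population $P$. An experiment returns the agent's objective at the chosen design plus independent $\mathcal N(0,1)$ noise.

Agent 0, the *target*, runs experiments at $x_1,\dots,x_T$. Each collaborator runs at most $\tau$ experiments, and $\tau=\infty$ means that it reveals its objective exactly. A *protocol* $\Pi$ may schedule all experiments adaptively and at random, using everyone's data. We regard $x_T$ as the target's recommendation. The optimality gap and cumulative regret are

$$G(\Pi,P)=\mathbb E[\max f_0-f_0(x_T)],\qquad R(\Pi,P)=\sum_{t=1}^T\mathbb E[\max f_0-f_0(x_t)].$$

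Let $G^*(P)$ and $R^*(P)$ be their infima over single-agent policies, which may depend on $P$.

**Lemma 1 (Ceiling).** Every protocol has $G(\Pi,P)\ge G^*(P)$ and $R(\Pi,P)\ge R^*(P)$.

This holds because a lone agent who knows $P$ can simulate all the collaborators.

Define $N^*(T,\tau)$ as the least $N$ for which some protocol has $G(\Pi,P)\le G^*(P)+1/T$ for every $P$. Set $N^*=\infty$ if there is no such $N$.

The *Matérn case* means $\mathcal X=[0,1]^D$ and a Matérn kernel with fixed smoothness $\nu>0$ and fixed length scale. In that case we put

$$a=\frac{D}{2\nu+2D},\qquad \bar\rho=\min\{\max(T/\tau,1),\sqrt T\},\qquad \Lambda=T^a\bar\rho^{\,1-2a}.$$

Constants $c,C$ may change from line to line. They may depend on the kernel in statements about the Matérn case, and are absolute elsewhere.

## 4. Methodology

### 4.1. Hiding the Optimum behind a Key

Consider the Matérn case, and split the cube into a left and a right half. For any $q$, each half contains $q$ disjoint open cubes, or *cells*, of side $1/(2\lceil q^{1/D}\rceil)$. On each cell place a rescaled copy $\beta_i$ of one fixed smooth bump. It takes values in $[0,1]$, is supported inside the cell and equals 1 at the center. Supplement A shows that, for some $C_0\ge1$,

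$$\Big\|\sum_{i\le q}v_i\beta_i\Big\|_{\mathcal H}\le C_0\,q^{\nu/D}\|v\|_2. \tag{1}$$

On the left use $M=2^b$ cells, labeled by $u\in\{0,1\}^b$, where $T^{D/(2\nu+D)}\le M<2T^{D/(2\nu+D)}$. On the right use $q$ cells. For a *key* $\theta\in\{0,\dots,m\}^q$ and a reading time $T'\le T$, define

$$f_{\theta,u}=\epsilon\,\beta^{\rm left}_u-\Delta\sum_{i\le q}\theta_i\beta_i^{\rm right},\qquad \epsilon=c_1T^{-\frac{\nu}{2\nu+D}},\qquad \Delta=8\sqrt{\frac{q\log T}{T'}}.$$

Choose $c_1\le1/2$ so small that the first term has norm at most $1/2$. By (1), $f_{\theta,u}\in\mathcal F$ whenever

$$m\,q^{1/(2a)}\le c_2\sqrt{T'/\log T},\qquad c_2=1/(16C_0). \tag{2}$$

In our populations the digits $\theta_i$ are independent $\mathrm{Binomial}(m,1/2)$, and the key determines the peak.

- *Table population.* Here $m=1$ and $u=w(\theta)$ for an unknown table $w$. A collaborator helps only if it has the same key as the target.
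- *Parity population.* Here $q=bd$, and the digits form $b$ blocks of length $d$. Let $\mathrm{par}(\theta)\in\{0,1\}^b$ list the parities of the block sums. Then $u=w\oplus\mathrm{par}(\theta)$ for an unknown word $w\in\{0,1\}^b$.

A parity population has only $\mathcal O(\log T)$ unknown bits. It is hard because a collaborator with a short budget learns almost nothing about its own parities.

### 4.2. Collaboration by Sharing One Bit

Now let $k$ be general. If $\tau>T$, use only $T$ experiments, so that $\rho=T/\tau\ge1$. Fix a set $\mathcal X_0$ of $A$ designs such that every $\phi(x)$ is within $T^{-2}$ of some $\phi(x')$ with $x'\in\mathcal X_0$. Writing $K$ for the Gram matrix, define

$$\gamma_T(\lambda)=\sup_{x_1,\dots,x_T}\tfrac12\log\det(I+K/\lambda),\qquad \bar\gamma(\lambda)=\gamma_T(\lambda)+\log T.$$

The function $\bar\gamma$ is nonincreasing and $\lambda\bar\gamma(\lambda)$ is nondecreasing, so $\bar\gamma$ is continuous. Let $\Gamma$ solve $\Gamma=\bar\gamma(\Gamma)$. Let $\lambda^*$ be the largest $\lambda\le T$ with $\lambda\le\rho^2\bar\gamma(\lambda)$, and set $J=\sqrt{\lambda^*\bar\gamma(\lambda^*)}$. Since $\gamma_T(\lambda)\le T/(2\lambda)$, for large $T$ we have $\lambda^*\ge\Gamma$ and

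$$\log T\le\Gamma\le\sqrt T,\qquad \Gamma\le J\le\sqrt{2T\log T},\qquad J=\rho\,\bar\gamma(\lambda^*)\ \text{ if }\lambda^*<T. \tag{3}$$

Put $s=\lceil C_1\Gamma\log T\rceil$ and $n=\lceil C_2J\log T\rceil$, for large absolute constants $C_1\le C_2$. The dictionary $\mathcal B$ consists of the functions

$$\Psi(f)=\exp\Big(\mathrm i\sum_{t\le s}\alpha_tf(z_t)\Big)\prod_{t\le s}f(z_t')^{r_t}.$$

Here $z_t,z_t'\in\mathcal X_0$, the $\alpha_t$ are integers with $\|\alpha\|_1^2\le80\tau J$, and the $r_t$ are nonnegative integers with sum at most $n$. For large $T$, $|\mathcal B|\le(AT)^{2s}$.

To measure $\Psi$, a collaborator takes the average $\bar y_t$ of $\tau_t=\lceil\tau|\alpha_t|/(2\|\alpha\|_1)\rceil$ responses at each $z_t$ with $\alpha_t\ne0$. It also takes one fresh response $y_t'$ at each $z_t'$. This uses at most $\tau/2+2s$ experiments, which is within budget if $\tau\ge4s$. With $\mathrm{He}_r$ denoting the probabilists' Hermite polynomial, it computes

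$$Y_\Psi=\prod_{t:\alpha_t\ne0}\exp\Big(\mathrm i\alpha_t\bar y_t+\frac{\alpha_t^2}{2\tau_t}\Big)\prod_{t\le s}\mathrm{He}_{r_t}(y_t').$$

**Algorithm 1: Collaborative BO from one-bit reports**

1. For each $\Psi\in\mathcal B$, assign $AT^{25n}$ collaborators to its real part and as many to its imaginary part.
2. Each collaborator clips its part of $Y_\Psi$ to $[-L,L]$, where $L=2T^{7n}$. It sends a random sign whose mean is the clipped value divided by $L$.
3. The target multiplies each group's average sign by $L$. It picks a population $\hat P$ whose corresponding means are all within $T^{-5n}$ of these estimates, or any population if none fits.
4. The target runs a deterministic policy on $\mathcal X_0$ that is within $T^{-2}$ of the best such policy under $\hat P$.

### 4.3. Illustration

Take the Matérn-5/2 kernel in five dimensions, as in one experiment of Chen et al. (2025). Then $a=1/3$. Ignoring logarithms, peers with the target's budget are needed in numbers of $\exp(T^{1/3})$. Peers with budget $T^{3/4}$ are needed in numbers of $\exp(T^{5/12})$. Every budget between $T^{1/3}$ and $T^{1/2}$ requires $\exp(T^{1/2})$ peers, and smaller budgets never suffice.

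## 5. Theoretical Analysis

All proofs are in the Supplementary Materials. We begin with the lower bounds. They cover every protocol, including constrained-GP methods with any acquisition function.

**Theorem 2 (Limits of Collaboration).** Consider the Matérn case under Assumption 1, with $T$ sufficiently large and any $1\le\tau\le\infty$.

(i) Suppose that $\tau\le T^a/\log^2T$, or that $\log N\le\Lambda/(\log T)^{6+\nu/D}$. Then for every protocol there is a population with

$$G^*(P)\le T^{-3}\qquad\text{and}\qquad G(\Pi,P)\ge c\,T^{-\frac{\nu}{2\nu+D}}.$$

(ii) Fix $\kappa\in(0,1)$, let $T$ be large depending also on $\kappa$, and suppose that $\log N\le T^{\kappa a}/\log T$. Then for every protocol there is a population with

$$R^*(P)\le C\,T^{\kappa\frac{\nu+D}{2\nu+D}}\qquad\text{and}\qquad R(\Pi,P)\ge c\,T^{\frac{\nu+D}{2\nu+D}}.$$

A lone agent attains the gap $T^{-\nu/(2\nu+D)}$, up to logarithms, on every objective (Vakili et al. 2021). So in part (i) knowledge of the population would remove almost the whole gap, yet the protocol does not improve on the single-agent rate.

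The main difficulty in the upper bound is adaptivity. The target can choose its designs in exponentially many ways, and each choice resolves different features of its objective. Approximating every possible likelihood to one common accuracy is too expensive when $\tau\ll T$. We instead split the likelihood into scales and give each scale only the accuracy that its own information gain requires.

**Theorem 3 (Reaching the Ceiling with One-Bit Reports).** Under Assumption 1, let $T$ exceed an absolute constant and let $\tau\ge C\Gamma\log T$. Then Algorithm 1 uses $N$ collaborators with

$$\log N\le C\,J\log T\,\log(AT),$$

and $G(\Pi,P)\le G^*(P)+1/T$ for every population $P$. If step 4 optimizes regret instead, then $R(\Pi,P)\le R^*(P)+1$ for every $P$.

**Theorem 4 (Phase Diagram).** Consider the Matérn case under Assumption 1, with $T$ sufficiently large. If $\tau\le T^a/\log^2T$, then $N^*(T,\tau)=\infty$. If $\tau\ge CT^a\log^2T$, then

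$$\frac{\Lambda}{(\log T)^{6+\nu/D}}\le\log N^*(T,\tau)\le C\Lambda\log^3T.$$

In the synchronous setting of Chen et al. (2025), every agent is a target and $\tau=T$. Theorem 2 then applies to each agent. Conversely, suppose that there are $2T$ times as many agents as Algorithm 1 needs. Choose its collaborators at random and let all other agents act as targets. Every agent then has expected gap at most $G^*(P)+2/T$.

## 6. Conclusion

For Matérn kernels and unrestricted heterogeneity, the worst-case number of equal peers needed to reach the ceiling is $\exp(\tilde\Theta(T^{D/(2\nu+2D)}))$. Exact knowledge of the peers' objectives does not lower this exponent, and one-bit reports do not raise it, beyond logarithms. Short budgets do raise it, first gradually, then to a plateau, and finally to infinity.

These are statistical limits for the hardest populations. Structured populations may need far fewer collaborators, and Algorithm 1 is not a practical method. We leave open the logarithmic factors, the narrow window around $\tau=T^a$, and matching lower bounds for other kernels.

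## Supplementary Materials

Throughout, $T$ is sufficiently large.

### A. Proof of Theorem 2

The Matérn space is the restriction of the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm (Kanagawa et al. 2018). For cells of side $h\le1$, disjoint supports give $\|\sum v_i\beta_i\|_{H^j}\le Ch^{D/2-j}\|v\|_2$ for integers $j\ge0$. Hölder's inequality in the Fourier domain extends this to $j=\nu+D/2$, which proves (1). Note also that $b\le2\log T$, $M\ge4$ and $T\epsilon^2\le M/4$.

*The ceiling.* An agent who knows $w$ samples each of the $q$ right-hand centers $\lfloor(T'-1)/q\rfloor\ge T'/(2q)$ times and rounds. Each digit is wrong with probability at most $2\exp(-\Delta^2T'/(16q))=2T^{-4}$. The agent spends its remaining rounds at the center of the decoded peak. Thus, whenever (2) holds,

$$G^*(P)\le T^{-3},\qquad R^*(P)\le T'(\epsilon+m\Delta)+1. \tag{4}$$

**Lemma 5 (Hidden Peak).** Fix $\theta$ and let $U$ be uniform on $\{0,1\}^b$. On $f_{\theta,U}$, every randomized single-agent policy has expected regret at least $\epsilon/2$ in every round.

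*Proof.* Let $\mathbb P_u$ be the law of the history under $f_{\theta,u}$, and let $\mathbb P_\circ$ be its law when the peak is removed. If $n_u$ counts visits to cell $u$, then $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_u)\le\epsilon^2\mathbb E_\circ n_u/2$. By the Pinsker and Jensen inequalities,

$$\frac1M\sum_u\mathbb P_u(x_t\in\text{cell }u)\le\frac1M+\sqrt{\frac{T\epsilon^2}{4M}}\le\frac12.$$

Outside cell $u$ the regret is at least $\epsilon$. ∎

*Table populations.* Take $m=1$ and $q=\lfloor c_2^{2a}(T'/\log T)^a\rfloor$, so that (2) holds. Draw the table $w$ uniformly. With probability at least $1-N2^{-q}$, no collaborator has the target's key. Condition on such keys and on the collaborators' objectives. The target's peak is still uniform, so Lemma 5 applies. Hence, averaged over $w$,

$$\text{each round has expected regret at least }\epsilon/4\quad\text{if }N\le2^{q-1}. \tag{5}$$

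For part (ii), take $T'=\lceil T^\kappa\rceil$. The assumption on $N$ gives $N\le2^{q-1}$, so $R(\Pi,P)\ge T\epsilon/4$ for some table. In (4), both $T'\epsilon$ and $T'\Delta=8\sqrt{qT'\log T}$ are at most $C(T')^{(\nu+D)/(2\nu+D)}$, because $(1+a)/2<(\nu+D)/(2\nu+D)$. This proves (ii).

*Parity populations.* From now on $T'=T$. Let $P_w$ be the parity population with word $w$. Let $P_\circ$ have the same digits and an independent uniform peak $U$. Put $r=\lfloor2\tau/d\rfloor$.

**Lemma 6 (Hidden Parities).** Let $F$ be a randomized statistic of at most $\tau$ adaptive experiments on one objective, with $|F|\le1$. If $r=0$, its means under $P_w$ and $P_\circ$ are equal. If $mr\Delta^2\le1/16$, they differ by at most $M2^{-md/2}$.

*Proof.* First consider one digit, and let $Y$ consist of $r$ responses at the center of its cell. Set $\eta=\mathbb E\,|\mathbb E[(-1)^{\theta_i}\mid Y]|$. If $r=0$, then $\eta=0$. Otherwise a sufficient statistic is $\theta_i$ plus Gaussian noise of variance $\sigma^2=1/(r\Delta^2)$. Writing $\varphi_\sigma$ for the noise density,

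$$\eta=2^{-m}\Big\|\sum_j(-1)^j\binom mj\varphi_\sigma(\cdot-j)\Big\|_1\le2^{-m}\|\varphi_\sigma^{(m)}\|_1\le\frac{\sqrt{m!}}{(2\sigma)^m}\le8^{-m}.$$

The first inequality holds because an $m$th unit-step difference is an average of translates of the $m$th derivative. The second uses that $\mathrm{He}_m$ has second moment $m!$ under the standard normal law.

Next, the density of $P_w$ with respect to $P_\circ$ is

$$\sum_{v\in\{0,1\}^b}(-1)^{v\cdot(U\oplus w)}\chi_v(\theta),\qquad \chi_v(\theta)=(-1)^{v\cdot\mathrm{par}(\theta)}.$$

The term $v=0$ equals 1. Fix $v\ne0$, work under $P_\circ$, and absorb the sign $(-1)^{v\cdot(U\oplus w)}$ into $F$. Choose a block on which $v$ equals 1. Let $S$ be the random set of cells in that block that receive at most $r$ experiments. Every other cell in the block receives more than $2\tau/d$, so $|S|\ge d/2$.

Fix a possible value $S_0$. We can simulate $F\mathbf 1\{S=S_0\}$ from $U$, the digits outside $S_0$, $r$ central responses for each cell of $S_0$, and independent randomness. Indeed, a central response $y$ yields a response at a point of bump height $\beta$ as $\beta y+\sqrt{1-\beta^2}\,\xi$, with $\xi$ standard normal. The simulation outputs zero if it runs out of responses.

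Given these inputs, the digits in $S_0$ are independent, and each depends only on its own responses. Therefore

$$|\mathbb E[\chi_vF\mathbf 1\{S=S_0\}]|\le\eta^{|S_0|}.$$

Summing over $S_0$ gives at most $2^d\eta^{d/2}$. This is zero if $r=0$ and at most $2^{-md/2}$ otherwise. Now sum over $v\neq0$. ∎

Fix $w$, and change the collaborators' population from $P_w$ to $P_\circ$, one collaborator at a time. At each step, all other objectives and randomness are independent of that collaborator's objective. So Lemma 6 applies to half the target's gap.

After all the changes, average over a uniform $w$. The target's peak is then uniform and independent of its key and of the collaborators' objectives. By Lemma 5, some $w$ satisfies

$$G(\Pi,P_w)\ge\epsilon/2-2NM2^{-md/2}, \tag{6}$$

and the last term is absent if $r=0$.

*Choice of parameters.* Put $p=3+\nu/D$. There are three cases.

1. Suppose $\tau\le T^a/\log^2T$. Take $m=1$ and $d=2\tau+1$. Then $r=0$ and $q\le6T^a/\log T$, so (2) holds. The gap is at least $\epsilon/2$ for every $N$.

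2. Suppose $\log N\le\Lambda/\log^{p+3}T$ and $\bar\rho<\log^pT$. Then $\log N\le T^a/\log^3T$, and (5) gives a gap of at least $\epsilon/4$.

3. Suppose $\log N\le\Lambda/\log^{p+3}T$ and $\bar\rho\ge\log^pT$. Take
$$m=\Big\lfloor\frac{\bar\rho}{\log^pT}\Big\rfloor,\qquad d=\Big\lfloor\frac1b\Big(\frac{c_2\sqrt{T/\log T}}{m}\Big)^{2a}\Big\rfloor.$$
Then (2) holds. Also $d\ge1$, since $\bar\rho\le\sqrt T$ and $2a(p-\frac12)>1$. Since $\bar\rho\le T/\tau$,
$$mr\Delta^2\le256\,m\,(\tau/T)\log^2T\le1/16.$$
Finally $md\ge c\Lambda/\log^{p+2}T$ and $\Lambda\ge T^a$, so (6) is at least $\epsilon/4$.

Together with (4), these cases prove part (i). ∎

### B. Proof of Theorem 3

Fix a deterministic policy on $\mathcal X_0$. A history $h=(x_t,y_t)_{t\le T}$ is determined by $y\in\mathbb R^T$, and integrals over histories are taken in $y$. Write $\Phi f=(f(x_t))_{t\le T}$, so that $K=\Phi\Phi^*$. For $0<\lambda\le\infty$, put $S_\lambda=(I+K/\lambda)^{-1}$ and

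$$p_\lambda(h\mid f)=(2\pi)^{-T/2}(\det S_\lambda)^{1/2}\exp\big\{-\tfrac12(y-\Phi f)^\top S_\lambda(y-\Phi f)\big\}.$$

The true density of the history is $p_\infty$. Moreover, $p_\lambda(h\mid f)$ is the average of $p_\infty(h\mid f+g/\sqrt\lambda)$ over $g\sim\mathcal{GP}(0,k)$. So every $p_\lambda(\cdot\mid f)$ integrates to one, even though the designs are adaptive.

**Step 1: Removing high frequencies.** Let $\ell=\lceil\log_2(\lambda^*/\Gamma)\rceil$, so that $\ell+1\le2\log T$. Set $\lambda_j=\min(2^j\Gamma,\lambda^*)$ for $0\le j\le\ell$, and $\lambda_{\ell+1}=\infty$.

For a given history, take independent vectors $\zeta_j\sim\mathcal N(0,S_{\lambda_{j+1}}-S_{\lambda_j})$ and put $\zeta=\sum_{j=0}^\ell\zeta_j$. Define

$$\mathcal A_j=\Big\{\|\zeta_j\|_2^2+\frac{\|\Phi^*\zeta_j\|_{\mathcal H}^2}{\lambda_{j+1}}\le10\bar\gamma(\lambda_j)\Big\},\qquad\mathcal A=\bigcap_j\mathcal A_j,$$

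$$\tilde p(h\mid f)=p_\Gamma(h\mid f)\,(\det S_\Gamma)^{-1/2}\,\mathbb E_\zeta\big[e^{\mathrm i\zeta^\top(\Phi f-y)}\mathbf 1_{\mathcal A}\big].$$

**Lemma 7 (Chaining Marginal Likelihoods).** For every $f\in\mathcal F$,

$$\int|p_\infty(h\mid f)-\tilde p(h\mid f)|\le4T^{-5}\log T.$$

*Proof.* Let $e_j=(\det S_{\lambda_{j+1}}/\det S_{\lambda_j})^{1/2}\ge1$. Then $\prod_{l\ge j}e_l\le\exp(\gamma_T(\lambda_j))$, and

$$H_j:=\frac{p_{\lambda_{j+1}}(h\mid f)}{p_{\lambda_j}(h\mid f)}=e_j\,\mathbb E\,e^{\mathrm i\zeta_j^\top(\Phi f-y)},\qquad|H_j|\le e_j.$$

The quadratic form defining $\mathcal A_j$ is $Q_j=\zeta_j^\top S_{\lambda_{j+1}}^{-1}\zeta_j$. The matrices commute, so $\mathbb E\exp(Q_j/2)=\det(S_{\lambda_{j+1}}^{-1}S_{\lambda_j})^{-1/2}=e_j$. Markov's inequality gives $\mathbb P(\mathcal A_j^c)\le\exp(-\gamma_T(\lambda_j))T^{-5}$.

Define $\tilde H_j$ by inserting $\mathbf 1_{\mathcal A_j}$ in the expectation for $H_j$. Put $\tilde p_j=p_\Gamma\prod_{l<j}\tilde H_l$, so that $\tilde p_{\ell+1}=\tilde p$. Telescoping gives, for each history,

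$$|p_{\lambda_j}-\tilde p_j|\le\sum_{l<j}|\tilde p_l|\,|H_l-\tilde H_l|\prod_{l<l'<j}|H_{l'}|\le T^{-5}\sum_{l<j}|\tilde p_l|.$$

Each $p_{\lambda_j}$ integrates to one, so induction gives $\int|\tilde p_j|\le2$. Taking $j=\ell+1$ finishes the proof. ∎

**Step 2: Moving frequencies onto few designs.**

**Lemma 8 (Sparse Frequencies).** For every $x_1,\dots,x_T$ there are a set $Z\subseteq\{1,\dots,T\}$ with $|Z|\le224\Gamma\log T$ and a linear map $\zeta\mapsto\zeta'$ into vectors supported on $Z$, such that

$$\|\zeta'\|_1\le\sqrt{8T}\,\|\zeta\|_2,\qquad\|\Phi^*(\zeta-\zeta')\|_{\mathcal H}\le\sqrt{2\Gamma}\,\|\zeta\|_2.$$

*Proof.* Work in the span of the $\phi(x_t)$. Let $V=\Phi^*\Phi$ and $g_t=(V+\Gamma I)^{-1/2}\phi(x_t)$. Then $\sum g_t\otimes g_t\preceq I$ and $\sum\|g_t\|^2\le\log\det(I+K/\Gamma)\le2\Gamma$.

Put each $t$ in $Z$ independently with probability $\pi_t=\min(1,28\|g_t\|^2\log T)$. Set $\omega_t=1/\pi_t$ on $Z$ and $\omega_t=0$ elsewhere.

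We use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric matrices of dimension at most $T$, with $\|X_t\|\le B$ and $\|\sum\mathbb EX_t^2\|\le\sigma^2$, it states that

$$\mathbb P\Big(\Big\|\sum X_t\Big\|\ge x\Big)\le2T\exp\Big(-\frac{x^2}{2\sigma^2+2Bx/3}\Big).$$

The matrices $X_t=(\omega_t-1)g_t\otimes g_t$ satisfy these conditions with $B=\sigma^2=1/(28\log T)$. Take $x=1/2$. With probability at least $1-2T^{-2}$, the operator $\tilde V=\sum\omega_t\phi(x_t)\otimes\phi(x_t)$ obeys $\tilde V+\Gamma I\succeq\frac12(V+\Gamma I)$. By Markov's inequality, each of $|Z|\le224\Gamma\log T$ and $\sum\omega_t\le4T$ fails with probability at most $1/4$. Fix an outcome with all three properties.

Let $v=(\tilde V+\Gamma I)^{-1}\Phi^*\zeta$ and $\zeta_t'=\omega_tv(x_t)$. Then $\Phi^*(\zeta-\zeta')=\Gamma v$, and

$$\sum_t\omega_tv(x_t)^2+\Gamma\|v\|_{\mathcal H}^2=\langle\Phi^*\zeta,(\tilde V+\Gamma I)^{-1}\Phi^*\zeta\rangle\le2\|\zeta\|_2^2.$$

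Both claims follow, the first by the Cauchy–Schwarz inequality. ∎

**Step 3: Expanding in the dictionary.** Call a history *regular* if $\max_t|y_t|\le T$ and $\|\Phi^*S_\Gamma y\|_{\mathcal H}\le5\Gamma$.

Under any $f\in\mathcal F$, irregular histories have probability at most $2T^{-5}$. To see this, write $y=\Phi f+\xi$. The ratio $p_\Gamma/p_\infty$ has mean one, so with probability at least $1-T^{-5}$,

$$\xi^\top(I-S_\Gamma)\xi\le2\gamma_T(\Gamma)+10\log T\le10\Gamma.$$

We have $\Phi^*S_\Gamma\Phi\preceq\Gamma I$ and $S_\Gamma KS_\Gamma\preceq\Gamma(I-S_\Gamma)$. On this event, therefore, $\|\Phi^*S_\Gamma y\|_{\mathcal H}\le(1+\sqrt{10})\Gamma$. A Gaussian tail bound handles $\max_t|y_t|$.

**Lemma 9 (Dictionary Expansion).** For each regular $h$ there are coefficients with $\sum_\Psi|c_\Psi|\le T^{4n}$ such that, for all $f\in\mathcal F$,

$$\Big|\frac{\tilde p(h\mid f)}{p_\Gamma(h\mid0)}-\sum_{\Psi\in\mathcal B}c_\Psi\Psi(f)\Big|\le T^{-5}.$$

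*Proof.* Let $W_0(f)=y^\top S_\Gamma\Phi f-\frac12(\Phi f)^\top S_\Gamma\Phi f$. Regularity gives $|W_0|\le6\Gamma$ on $\mathcal F$. The ratio in the lemma equals

$$(\det S_\Gamma)^{-1/2}\,\mathbb E_\zeta\big[e^{-\mathrm i\zeta^\top y}\,e^{W_0(f)+\mathrm i\zeta^\top\Phi f}\,\mathbf 1_{\mathcal A}\big], \tag{7}$$

and the prefactor is at most $e^\Gamma$.

Fix an outcome in $\mathcal A$. Every $j$ has $\|\zeta_j\|_2^2\le10\Gamma$, so Lemma 8 gives $\|\Phi^*(\zeta_j-\zeta_j')\|_{\mathcal H}\le\sqrt{20}\,\Gamma$. For $j<\ell$,

$$\|\Phi^*\zeta_j\|_{\mathcal H}^2\le20\lambda_j\bar\gamma(\lambda_j)\le20J^2. \tag{8}$$

If $\lambda^*=T$, then (8) also holds for $j=\ell$, because $\|K\|\le T$. In that case put $\alpha=0$. Otherwise, obtain $\alpha$ by rounding the entries of $\zeta_\ell'$ toward zero. By Lemma 8 and (3),

$$\|\alpha\|_1^2\le80T\bar\gamma(\lambda^*)=80\tau J,\qquad\|\zeta_\ell'-\alpha\|_1\le|Z|.$$

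In both cases,

$$e^{W_0+\mathrm i\zeta^\top\Phi f}=e^{\mathrm i\alpha^\top\Phi f}e^{W_1}e^{W_2},\qquad W_1=\mathrm i(\zeta'-\alpha)^\top\Phi f,\quad W_2=W_0+\mathrm i(\zeta-\zeta')^\top\Phi f.$$

On $\mathcal F$, the bounds above give $|W_1|\le b_1:=CJ\log T$ and $|W_2|\le b_2:=C\Gamma\log T$, with the same $C\ge1$. The linear form $W_1$ is purely imaginary and involves only the designs in $Z$. The polynomial $W_2$ has degree at most two.

Replace $e^{W_j}$ by its Taylor polynomial of degree $n_j=\lceil8b_j\rceil$, for $j=1,2$. Each replacement has error at most $2e^{-n_j}$. The error in the product is therefore at most

$$2e^{-n_2}+2e^{b_2-n_1}\le e^{-\Gamma}T^{-5}.$$

Every resulting monomial has degree at most $n_1+2n_2\le n$ and involves at most $|Z|+2n_2\le s$ designs. After multiplication by $e^{\mathrm i\alpha^\top\Phi f}$, it belongs to $\mathcal B$.

As polynomials in the values $f(x_t)$, both $W_1$ and $W_2$ have absolute coefficient sum at most $T^3$. The product thus has coefficient sum at most $e^2T^{3n}\le e^{-\Gamma}T^{4n}$. Substituting into (7) proves the lemma. ∎

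**Step 4: Estimation and planning.** For standard normal $\xi$ and $|x|\le1$, the identity $\mathrm{He}_r(x+\xi)=\sum_j\binom rjx^{r-j}\mathrm{He}_j(\xi)$ shows that $\mathrm{He}_r(x+\xi)$ has mean $x^r$ and second moment at most $2^rr!$. Also $\sum_t\alpha_t^2/(2\tau_t)\le\|\alpha\|_1^2/\tau\le80J$. By independence of the responses,

$$\mathbb E[Y_\Psi\mid f]=\Psi(f),\qquad\mathbb E|Y_\Psi|^2\le e^{160J}(2n)^n\le T^{2n}.$$

Clipping changes each mean by at most $T^{2n}/L=T^{-5n}/2$. By Hoeffding's inequality, all estimates are within $T^{-5n}$ of the true means, except with probability at most

$$4(AT)^{2s}\exp(-AT^n/32)\le T^{-2}.$$

On this event $P$ itself fits the estimates, so $|\mathbb E_P\Psi-\mathbb E_{\hat P}\Psi|\le3T^{-5n}$ for all $\Psi\in\mathcal B$. The number of collaborators is at most $2(AT)^{2s}AT^{25n}$, which gives the stated bound on $\log N$.

On the same event, consider any deterministic policy on $\mathcal X_0$. Combine the bound on irregular histories with Lemmas 7 and 9, and use $\int p_\Gamma(h\mid0)=1$. The history densities under $P$ and $\hat P$ are at $L^1$ distance at most

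$$4T^{-5}+8T^{-5}\log T+2T^{-5}+3T^{-n}\le T^{-4}.$$

Under either population, $\mathbb Ef(x_t)=\mathbb Ey_t$ and $\mathbb Ey_t^2\le2$. By the Cauchy–Schwarz inequality, the two values of $\mathbb Ef(x_t)$ differ by at most $2T^{-2}$. The chosen policy therefore has a gap within $5T^{-2}$ of the best policy on $\mathcal X_0$ under $P$. Here we use that $f_0$ is independent of the reports, and that randomization does not help for a fixed population.

Finally, run an arbitrary policy while moving each experiment to a nearest point of $\mathcal X_0$. Each mean response changes by at most $T^{-2}$. By Pinsker's inequality, the law of the responses changes by at most $T^{-3/2}/2$ in total variation. Each $\mathbb Ef(x_t)$ thus changes by at most $2T^{-3/2}$.

Including the failure event, the excess gap is at most $7T^{-2}+2T^{-3/2}\le1/T$. Summing the same estimates over rounds gives the regret claim. ∎

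### C. Proof of Theorem 4

The lower bounds follow from Theorem 2(i), since $cT^{-\nu/(2\nu+D)}>T^{-3}+1/T$.

For the upper bound, the Matérn kernel is Hölder continuous, so we can take $\log A\le C\log T$. We also use the standard bound on the noiseless posterior standard deviation for a regular grid (Wu and Schaback 1993; Kanagawa et al. 2018). It states that, for every $q\ge1$, some subspace of $\mathcal H$ of dimension at most $q$ is within $Cq^{-\nu/D}$ of every $\phi(x)$.

It follows that the eigenvalues of $K$ beyond the largest $q$ sum to at most $CTq^{-2\nu/D}$. Hence

$$2\gamma_T(\lambda)\le q\log(1+T/\lambda)+CTq^{-2\nu/D}/\lambda.$$

Taking $q=\lceil(T/\lambda)^{D/(2\nu+D)}\rceil$ gives $\bar\gamma(\lambda)\le C(T/\lambda)^{D/(2\nu+D)}\log T$ for $1\le\lambda\le T$. In particular, $\Gamma\le CT^a\log T$.

If $\lambda^*<T$, substitute $\lambda^*=\rho^2\bar\gamma(\lambda^*)$ to obtain $\bar\gamma(\lambda^*)\le C(T/\rho^2)^a\log T$. With (3), this gives $J\le C\Lambda\log T$.

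If $\lambda^*=T$, then $\rho^2\ge T/(2\log T)$, so $\Lambda\ge\sqrt{T/(2\log T)}$. Now (3) gives $J\le2\Lambda\log T$.

In both cases, Theorem 3 completes the proof. ∎
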